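# A Short Stability Proof for Observer-Based Fault/Disturbance Compensation Control of Fully Actuated Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the closed-loop stability theorem of Ren, Duan, Li and Kong for fully actuated systems with actuator and sensor faults. The setting is theirs: a globally Lipschitz nonlinearity, a bounded actuator fault matrix, a sensor fault matrix of full column rank, an observer satisfying their linear matrix inequality, and a stabilizing feedback gain. First, one evaluation of the matrix inequality gives the decay of the estimation error. Then, one completed square gives global exponential stability and the performance estimate. That estimate contains a rate $\mu_x$ which the original statement leaves unspecified. We prove it as printed whenever the nominal Lyapunov function decays at rate $3\mu_x$, which can always be arranged. With the rate $2\mu_x$ used in the original proof, it is false in general, and we prove it with one constant doubled. Finally, a scalar example shows that neither the rate $3\mu_x$ nor the doubling factor can be lowered.

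**Keywords.** fault-tolerant control, fully actuated system, observer, separation principle, exponential stability

## 1 Introduction

A fault can enter a feedback loop through the actuators, where it changes the motion of the plant, and through the sensors, where it corrupts the measurements. Active compensation estimates the fault together with the state and cancels its effect. Because the cancellation uses estimates, the stability of the resulting loop requires proof.

Duan's fully actuated system (FAS) approach [1] suits this task, since the input can cancel the nonlinearity and assign linear dynamics. Within this approach, Cai et al. [2] developed an active fault tolerance framework, and Jiang et al. [3] used a proportional-integral observer for mixed-order models. Ren, Duan, Li and Kong [4] allowed the unknown signal to affect the sensors too. They design an observer by a linear matrix inequality (LMI). Their main result [4, Theorem 2] asserts that the compensated loop is asymptotically stable and obeys an explicit performance estimate.

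The argument in [4], the only one we know for this theorem, rests on four auxiliary lemmas. It differentiates the measured output, analyses the observer's Lyapunov function twice, splits the derivative of the plant's Lyapunov function, and bounds three cross terms separately. One of these bounds has the wrong sign, and convergence is deduced from a rate that is not shown to be positive.

The tools for a shorter argument are classical. Gao and Ding [5] treat a sensor fault as a state of a descriptor system. Expressing the estimation error without the output is standard for descriptor observers; see Darouach and Boutayeb [6]. The use of the LMI below is the easy direction of the S-procedure [7]. Treating the estimation error as a decaying perturbation of the state-feedback loop goes back at least to Vidyasagar [8].

The closest arguments to ours are the separation theorems of Manchester and Slotine [9, Theorem 5] and Gokhale et al. [10, Theorem 3], which also collect the feedback error into one input. Both pass through an input-to-state stability theorem for contracting systems. They are stated for outputs free of unknown signals and do not supply the constants of [4]. We follow their plan, but full actuation lets us replace the general theory by a direct calculation.

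This paper makes two contributions, both under the hypotheses of [4] recalled in Sections 2 and 3.

1. The observer and closed-loop theorems are proved by one scalar differential inequality each. No auxiliary lemma is used, and neither the fault nor the output is differentiated. The conclusion is global exponential stability, also for discontinuous faults.
2. The performance estimate of [4] is proved as printed for a choice of $\mu_x$ that is always available. For the choice made in the proof in [4], we give a counterexample and prove the estimate with the optimal correction factor, which is $2$.

Section 2 fixes the model and the assumptions. Section 3 contains the proofs, Section 4 the counterexample and the optimality of the constants, and Section 5 the conclusion.

## 2 Preliminaries

### 2.1 Notations

Vector norms are Euclidean and matrix norms are the induced ones. We write $\mathbf{sym}(A)=A+A^{\mathrm T}$, and $\lambda_{\min}(P)$ for the least eigenvalue of a symmetric matrix $P$. If $A$ has full column rank, then $A^\dagger=(A^{\mathrm T}A)^{-1}A^{\mathrm T}$, so that $A^\dagger A=I$. A block determined by symmetry is marked $\ast$.

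### 2.2 System description and problem formulation

The mixed-order FAS studied in [4] is

$$
\begin{bmatrix}x_1^{(m_1)}\\ \vdots\\ x_\xi^{(m_\xi)}\end{bmatrix}
=f(x,\zeta,t)+B(y,\zeta,t)u+D_1(y)d,\qquad y=Cx+D_2d. \tag{1}
$$

Here $x_i\in\mathbb R^{r_i}$, and $x\in\mathbb R^s$ stacks $x_i,\dot x_i,\dots,x_i^{(m_i-1)}$ for $i=1,\dots,\xi$. The input is $u\in\mathbb R^r$ with $r=\sum r_i$, the output is $y\in\mathbb R^p$, the unknown fault or disturbance is $d\in\mathbb R^q$, and $\zeta$ is an external signal. Suppressing the arguments $y,\zeta,t$, we have

$$
\dot x=\Phi_0x+M\big(f(x)+Bu+D_1d\big), \tag{2}
$$

where $\Phi_0$ and $M$ are block diagonal, with $i$-th blocks $\begin{bmatrix}0&I_{(m_i-1)r_i}\\0&0\end{bmatrix}$ and $\begin{bmatrix}0\\ I_{r_i}\end{bmatrix}$. Consequently,

$$
M^{\mathrm T}M=I,\qquad M^{\mathrm T}\Phi_0=0. \tag{3}
$$

We use the following hypotheses of [4].

**Assumption 1.** $B(y,\zeta,t)$ is always invertible, and $D_2$ has full column rank.

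**Assumption 2.** $\|f(x,\zeta,t)-f(\hat x,\zeta,t)\|\le\gamma_f\|x-\hat x\|$ for all arguments.

**Assumption 3.** $\|D_1(y)\|\le\bar D_1$ for all $y$.

**Remark 1.** Solutions are locally absolutely continuous, and differential relations hold almost everywhere. Our estimates hold along every solution. For closed-loop solutions to exist, we take $f$ and $D_1$ continuous, and $d$ and $\zeta$ measurable and locally bounded. Since the controller cancels $B$, the closed-loop vector field is then continuous in the state, measurable in time and bounded on bounded sets. By Carathéodory's theorem [11, Section I.5], a solution starts from every initial state and continues as long as it stays bounded.

Put $\tilde x=[x^{\mathrm T}\ d^{\mathrm T}]^{\mathrm T}$, $H_1=[I_s\ \ 0]$, $H_2=[0\ \ I_q]$, and

$$
E=H_1^{\mathrm T}H_1,\qquad \tilde P=H_1^{\mathrm T}[\Phi_0\ \ MD_1(y)],\qquad \tilde M=H_1^{\mathrm T}M,\qquad \tilde C=[C\ \ D_2].
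$$

The plant then reads

$$
\frac{\mathrm d}{\mathrm dt}(E\tilde x)=\tilde P\tilde x+\tilde M\big(f(x)+Bu\big),\qquad y=\tilde C\tilde x. \tag{4}
$$

The problem is to show that the observer and controller of [4] drive both $x$ and the error in estimating $\tilde x$ to zero, with explicit bounds.

## 3 Stability of active fault/disturbance compensation control

### 3.1 Convergence of the nonlinear observer

The observer of [4] is

$$
\dot\varsigma=T\tilde P\hat{\tilde x}+T\tilde M\big(f(\hat x)+Bu\big)+L(y-\tilde C\hat{\tilde x}),\qquad
\hat{\tilde x}=\begin{bmatrix}\hat x\\ \hat d\end{bmatrix}=\varsigma+Ny. \tag{5}
$$

Its gains are built from constant matrices $P_e>0$, $Q$ and $W$:

$$
L=P_e^{-1}Q,\qquad [T\ \ N]=\Theta^\dagger+P_e^{-1}W(I-\Theta\Theta^\dagger),\qquad \Theta=\begin{bmatrix}E\\ \tilde C\end{bmatrix}. \tag{6}
$$

The matrix $\Theta$ has full column rank because $D_2$ does. Define

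$$
e=\tilde x-\hat{\tilde x},\qquad V_e=e^{\mathrm T}P_ee,\qquad \Delta f=f(x)-f(\hat x),\qquad A_e=T\tilde P-L\tilde C.
$$

The design condition is

$$
\begin{bmatrix}\mathbf{sym}(P_eA_e)+2\mu_eP_e+\eta\gamma_f^2H_1^{\mathrm T}H_1&P_eT\tilde M\\ \ast&-\eta I\end{bmatrix}<0. \tag{7}
$$

With (6) substituted, this is the LMI (11) of [4]. If $D_1$ depends on $y$, it is understood to hold at every value of $y$ that occurs.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let (7) hold with $\mu_e,\eta>0$. Then every eigenvalue of $A_e$ has real part less than $-\mu_e$, and for every input*

$$
\|e(t)\|^2\le\lambda_{\min}^{-1}(P_e)V_e(0)\exp(-2\mu_et). \tag{8}
$$

**Proof.** Multiplying $[T\ \ N]$ in (6) by $\Theta$ gives $TE+N\tilde C=I$. Hence

$$
e=(I-N\tilde C)\tilde x-\varsigma=TE\tilde x-\varsigma=TH_1^{\mathrm T}x-\varsigma. \tag{9}
$$

Thus $e$ is locally absolutely continuous even if $d$ jumps, and (4) and (5) give $\dot e=A_ee+T\tilde M\Delta f$. Evaluating the quadratic form (7) at $(e,\Delta f)$ yields

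$$
\dot V_e+2\mu_eV_e\le\eta\big(\|\Delta f\|^2-\gamma_f^2\|H_1e\|^2\big)\le0 .
$$

So $\exp(2\mu_et)V_e$ is nonincreasing, which proves (8).

If $A_ev=\lambda v$ with $v\ne0$, the upper left block of (7) gives $2(\operatorname{Re}\lambda+\mu_e)\,\bar v^{\mathrm T}P_ev<0$. Hence $\operatorname{Re}\lambda<-\mu_e$. ∎

This contains [4, Theorem 1], which states (8) with $2\mu_e$ replaced by the smaller number

$$
c_1=\mu_e-\mu_e^{-1}\gamma_f^2\lambda_{\min}^{-1}(P_e)\|P_e\|\,\|T\tilde M\|^2\le\mu_e .
$$

The sign of $c_1$ plays no role below.

### 3.2 The closed loop with active compensation

The controller of [4] is

$$
u=-B^{-1}\big(K\hat x+f(\hat x)+D_1\hat d\big). \tag{10}
$$

There, $K$ is block diagonal and assigns stable poles to $\Phi=\Phi_0-MK$. We allow any $K$ for which $\Phi$ is Hurwitz. Let $V_x=x^{\mathrm T}P_xx$, where $P_x>0$ and $\mu_x,\delta>0$ satisfy

$$
\mathbf{sym}(P_x\Phi)\le-(\mu_x+\delta)P_x. \tag{11}
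$$

Such a triple exists for every prescribed ratio $\delta/\mu_x$. Indeed, take $\mu_x+\delta$ small enough that $F=\Phi+\frac12(\mu_x+\delta)I$ is Hurwitz. Then $P_x=\int_0^\infty\exp(F^{\mathrm T}t)\exp(Ft)\,\mathrm dt$ satisfies $\mathbf{sym}(P_xF)=-I$.

The performance estimate printed in [4, Theorem 2] is

$$
\lambda_{\min}(P_x)\|x(t)\|^2\le\Big(V_x(0)-\frac{c_3}{\mu_x-c_1}\Big)\exp(-\mu_xt)+\frac{c_3}{\mu_x-c_1}\exp(-c_1t), \tag{12}
$$

where

$$
c_2=\mu_x^{-1}\|P_x\|\big(\|\Phi\|^2+\gamma_f^2+\bar D_1^2\big),\qquad c_3=c_2\lambda_{\min}^{-1}(P_e)V_e(0).
$$

In $c_1$ and $c_2$ we have omitted those factors $M$, $H_1$, $H_2$ of [4] that do not change the norms. If $\mu_x=c_1$, the right side of (12) is read as its limit.

**Theorem 2.** *Let Assumptions 1–3 hold, let (7) hold with $\mu_e,\eta>0$, and let $\Phi$ be Hurwitz. Then the origin $(x,\varsigma)=0$ of the closed loop (1), (5), (10) is globally exponentially stable, with constants independent of $d$ and $\zeta$. For every triple satisfying (11), and with $\theta=2\mu_x/\delta$,*

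$$
V_x(t)\le V_x(0)\exp(-\mu_xt)+\theta c_3\int_0^t\exp\big(-\mu_x(t-\tau)-2\mu_e\tau\big)\,\mathrm d\tau, \tag{13}
$$

*and (12) holds with $\theta c_3$ in place of $c_3$. In particular:*

*(a) if $\mathbf{sym}(P_x\Phi)\le-3\mu_xP_x$, then (12) holds exactly as printed;*

*(b) if $\mathbf{sym}(P_x\Phi)\le-2\mu_xP_x$, then (12) holds with $2c_3$ in place of $c_3$.*

**Proof.** Substituting (10) into (2) gives

$$
\dot x=\Phi x+Mw,\qquad w=KH_1e+\Delta f+D_1H_2e.
$$

By (3), $K=-M^{\mathrm T}\Phi$, so $\|K\|\le\|\Phi\|$. Since $\|H_1e\|^2+\|H_2e\|^2=\|e\|^2$, the Cauchy–Schwarz inequality gives

$$
\|w\|^2\le\big(\|\Phi\|\|H_1e\|+\gamma_f\|H_1e\|+\bar D_1\|H_2e\|\big)^2\le2\big(\|\Phi\|^2+\gamma_f^2+\bar D_1^2\big)\|e\|^2. \tag{14}
$$

Now use (11), then $(\delta x-Mw)^{\mathrm T}P_x(\delta x-Mw)\ge0$, and then (14) and (8):

$$
\begin{aligned}
\dot V_x+\mu_xV_x&\le-\delta V_x+2x^{\mathrm T}P_xMw\\
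&\le\delta^{-1}\|P_x\|\|w\|^2\le\theta c_3\exp(-2\mu_et).
\end{aligned} \tag{15}
$$

Multiplying by $\exp(\mu_xt)$ and integrating proves (13). Replacing $2\mu_e$ by $c_1$ enlarges the integral, and evaluating it gives (12) with $\theta c_3$. Cases (a) and (b) are $\delta=2\mu_x$ and $\delta=\mu_x$.

For stability, put $\nu=\min\{\mu_x,\mu_e\}$. The integral in (13) is at most $\mu_e^{-1}\exp(-\nu t)$, and $c_3$ is a constant multiple of $V_e(0)$. Together with (8), this gives

$$
\|x(t)\|^2+\|e(t)\|^2\le c\exp(-\nu t)\big(\|x(0)\|^2+\|e(0)\|^2\big),
$$

where $c$ is independent of $d$, $\zeta$ and the initial state. By (9), $(x,e)$ and $(x,\varsigma)$ are related by a constant invertible linear map. Hence solutions exist for all $t\ge0$ and the origin is globally exponentially stable. ∎

**Remark 2.** The statement of [4, Theorem 2] does not specify $P_x$ or $\mu_x$. Its proof chooses them as in (b). Every such $P_x$ is also covered by (a) once $\mu_x$ is multiplied by $2/3$. If neither $\mu_x$ nor $c_3$ is adjusted, (12) can fail, as Section 4.1 shows. The step responsible in [4] bounds a term $-2a^{\mathrm T}P_xb$ from above by $-\mu_xa^{\mathrm T}P_xa-\mu_x^{-1}b^{\mathrm T}P_xb$, which is in fact a lower bound.

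**Remark 3.** In case (b), the printed estimate can fail only on an initial interval. Apply (13) to the triple $(P_x,3\mu_x/2,\mu_x/2)$. In terms of the original constants, the coefficient of the integral is $4c_3$. Since $c_1\le\mu_e$, the integrand is at most

$$
\exp(-\rho t)\exp\big(-\mu_x(t-\tau)-c_1\tau\big),\qquad \rho=\min\{\mu_x/2,\mu_e\}.
$$

Hence (12) holds with no adjustment for all $t\ge\rho^{-1}\ln4$.

## 4 Illustrative examples

The examples concern only the constants in Theorem 2 and are not part of its proof. For $\epsilon>0$, consider

$$
\dot x=x+u+\epsilon d,\qquad y=[x\ \ d]^{\mathrm T}. \tag{16}
$$

Here $\Phi_0=0$, $M=B=\gamma_f=1$, $\bar D_1=\epsilon$ and $\tilde C=I_2$. Assumptions 1–3 hold. So do the further hypotheses of [4]: $f$ is smooth, $(\Phi_0,C)$ is observable, $q\le p$, and $D_1$ has full column rank.

Take $P_e=I_2$, $Q=3I_2$, $W=[0\ \ I_2]$, $\eta=1$ and $\mu_e=2$. Since $W\Theta=I$, formula (6) gives $T=0$, $N=I_2$ and $L=3I_2$. The matrix in (7) is $\operatorname{diag}(-1,-2,-1)<0$, and $c_1=2$.

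Take also $K=P_x=1$, so that $\Phi=-1$ and (11) holds whenever $\mu_x+\delta=2$. With $e(0)=[1\ \ 0]^{\mathrm T}$ we obtain

$$
\dot x=-x+2\exp(-3t),\qquad c_3=(2+\epsilon^2)/\mu_x. \tag{17}
$$

### 4.1 A counterexample to the unadjusted estimate

Let $\epsilon=\mu_x=\delta=1$, which is case (b), and let $x(0)=2$. Then $x(t)=3\exp(-t)-\exp(-3t)$, while (12) claims

$$
x(t)^2\le7\exp(-t)-3\exp(-2t).
$$

At $\exp(-t)=0.9$, the left side is $1.971^2=3.884841$ and the right side is $3.87$. So (12) fails. No other $P_x>0$ helps, because both sides of (12) are proportional to the scalar $P_x$.

### 4.2 Optimality of the factor $\theta$

Fix any $\theta>0$, and choose $\mu_x,\delta>0$ with $\mu_x+\delta=2$ and $2\mu_x/\delta=\theta$. For $x(0)=2/\delta$, equation (17) gives

$$
\dot V_x(0)+\mu_xV_x(0)=-\delta x(0)^2+4x(0)=4/\delta .
$$

Suppose that (12) holds with $\theta'c_3$ in place of $c_3$. Its two sides agree at $t=0$, so comparing their derivatives there gives $4/\delta\le\theta'c_3$. Equivalently,

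$$
\theta'\ge\frac{2\theta}{2+\epsilon^2}.
$$

Since $\epsilon>0$ is arbitrary, no factor smaller than $\theta$ is valid for all systems. In particular, the factor $2$ multiplying $c_3$ in (b) cannot be lowered. The number $3$ in (a) cannot be lowered either, because $\delta<2\mu_x$ means $\theta>1$.

## 5 Conclusion

Under the hypotheses of Ren, Duan, Li and Kong, global exponential stability of the compensated loop follows from the identity (9), one evaluation of the observer LMI, and the completed square in (15). The same calculation proves their performance estimate as printed when the nominal Lyapunov function decays at rate $3\mu_x$. At the rate $2\mu_x$ used in their proof, the estimate holds for all times once $c_3$ is doubled, and no smaller factor suffices in general.

## References

[1] Duan G R. High-order fully actuated system approaches: Part I. Models and basic procedure. Int J Syst Sci, 2021, 52: 422–435

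[2] Cai M, He X, Zhou D H. An active fault tolerance framework for uncertain nonlinear high-order fully-actuated systems. Automatica, 2023, 152: 110969

[3] Jiang H, Duan G R, Hou M Z. State and disturbance observer-based controller design for fully actuated systems. IEEE Trans Circuits Syst I, 2024, 71

[4] Ren W, Duan G R, Li P, Kong H. Observer-based active fault/disturbance compensation control for fully actuated systems. 2026. arXiv:2603.00981

[5] Gao Z, Ding S X. Sensor fault reconstruction and sensor compensation for a class of nonlinear state-space systems via a descriptor system approach. IET Control Theory Appl, 2007, 1: 578–585

[6] Darouach M, Boutayeb M. Design of observers for descriptor systems. IEEE Trans Autom Control, 1995, 40: 1323–1327

[7] Boyd S, El Ghaoui L, Feron E, Balakrishnan V. Linear Matrix Inequalities in System and Control Theory. Philadelphia: SIAM, 1994

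[8] Vidyasagar M. On the stabilization of nonlinear systems using state detection. IEEE Trans Autom Control, 1980, 25: 504–509

[9] Manchester I R, Slotine J J E. Output-feedback control of nonlinear systems using control contraction metrics and convex optimization. 2014. arXiv:1406.1256

[10] Gokhale A, Proskurnikov A V, Kawano Y, Bullo F. A nonlinear separation principle via contraction theory: applications to neural networks, control, and learning. 2026. arXiv:2604.15238

[11] Hale J K. Ordinary Differential Equations. 2nd ed. Huntington: Krieger, 1980
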